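\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Oc}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\mathsf{Error}}
\newcommand{\Wt}{\mathsf{Weight}}
\newcommand{\Sur}{\mathsf{Surrogate}}
\DeclareMathOperator{\Proj}{Proj}
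\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\FullTitle}{Exact Branching-based Methods for Bilevel Reinforcement Learning and RLHF}
\title{\FullTitle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for bilevel reinforcement learning (RL) require the lower-level problem to be solved more accurately as the target accuracy $\epsilon$ shrinks. For squared hypergradient norm $\epsilon$, the best known sample bounds are $\tO(\epsilon^{-2})$ with a lower-level Markov decision process and $\tO(\epsilon^{-3})$ with a lower-level zero-sum Markov game. We show that, under entropy or KL regularization, a lower-level solution of fixed accuracy is enough. A subcritical branching process turns it into a smooth random function whose mean equals the bilevel objective on a ball of fixed radius. This yields a first-order algorithm for both problems with $\Oc(\epsilon^{-1})$ iterations and $\Oc(\epsilon^{-3/2})$ samples, which is the optimal dimension-free rate of single-level optimization. The guarantee has no penalty constant and no oracle error term. When stored samples can be re-evaluated, we further show that $\Theta(\epsilon^{-1})$ samples are necessary and sufficient on a compact domain of fixed dimension.
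\end{abstract}

\section{Introduction}

In a bilevel problem, a leader picks a parameter $x$, a follower solves a problem that depends on $x$, and the leader pays a cost that depends on both decisions. In bilevel RL the follower faces a Markov decision process (MDP), or is a pair of players in a zero-sum Markov game. If $\pi_x^*$ is the resulting policy, the leader minimizes $\Phi(x)=f(x,\pi_x^*)$. Stackelberg games, reward shaping, incentive design and RL from human feedback (RLHF) all have this form.

\citet{shen2024} gave the first convergent first-order method for these problems. Their algorithm, PBRL, adds $\lambda$ times a lower-level optimality gap to $f$. Their Theorems 1 and 2 bound the average squared projected gradient of the penalized objective after $K$ iterations by
\begin{equation}\label{eq:source}
\Oc(\lambda/K)+\epsilon_{\rm orac},
\end{equation}
for a bounded initial gap. The method uses exact policy gradients and an oracle for the lower-level problem. To approach the original problem one must let $\lambda$ grow, and to make $\epsilon_{\rm orac}\le\epsilon$ the oracle is run to accuracy $\Oc(\sqrt\epsilon/\lambda)$.

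Later work studies stationarity of $\Phi$ itself from samples, along two routes: (a) penalty methods with a growing $\lambda$, and (b) hypergradient formulas evaluated at an approximate policy. Both routes give biased gradients, since the solution of the Bellman equation is a nonlinear function of expectations. Controlling the bias costs samples. The best bounds we know of are $\tO(\epsilon^{-2})$ for MDPs \citep{saxena2026,gaur2026} and $\tO(\epsilon^{-3})$ for games \citep{zheng2026}. Single-level problems need only $\Oc(\epsilon^{-3/2})$ samples \citep{fang2018}. This gap leads to the question:
\begin{center}
\large\textsf{Can bilevel RL be solved at the sample rate of single-level optimization?}
\end{center}
We show that it can, by removing the bias altogether. Given a rough estimate of the optimal Q function, we expand the Bellman equation around it as a power series and sample one term at a time. Each term asks for further independent estimates, so the computation forms a random tree. If the rough estimate has a certain \emph{constant} accuracy, the tree has finite expected size and its output has finite variance.

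\subsection{Our contributions}
We first give an exact local reformulation of bilevel RL as a single-level stochastic problem (Lemma~\ref{lem:surrogate}). It covers MDPs and zero-sum games with arbitrary state spaces, and both rewards and transitions may depend on $x$.

We then replace \eqref{eq:source} by an $\Oc(1/K)$ bound for $\Phi$ itself, using $\Oc(\epsilon^{-3/2})$ samples and $\Oc(\epsilon^{-1/2})$ calls to an oracle of fixed accuracy (Theorem~\ref{thm:main}). The constants are polynomial in the problem parameters and independent of the dimension and of the numbers of states and actions. The oracle can itself be built from samples (Corollary~\ref{cor:oracle}). Finally, we determine the sample exponent when data can be reused (Theorem~\ref{thm:reuse}). Table~\ref{tab:summary} compares the rates.

Our results concern entropy and KL regularization, finite action sets and unrestricted policies. \citet{shen2024} allow other strongly convex regularizers, for which $\Phi$ need not be differentiable. We do not treat that case.

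\begin{table}[t]
\centering\small
\caption{Samples needed for squared gradient norm $\epsilon$. The works differ in their assumptions; see Section~\ref{sec:related}. The last three rows allow both MDPs and games. The last row assumes the oracle of Assumption~\ref{asp:oracle}, and its constant is exponential in the dimension.}\label{tab:summary}
\begin{tabular}{llll}
\toprule
Work & Setting & Stationarity of & Samples\\
\midrule
\citet{shen2024} & MDP, game & penalized objective & exact gradients\\
\citet{yang2025} & MDP & $\Phi$ & $\tO(\epsilon^{-7/2})$\\
\citet{gaur2025} & MDP & $\Phi$, up to approximation error & $\tO(\epsilon^{-3})$\\
\citet{zheng2026} & game & $\Phi$ & $\tO(\epsilon^{-3})$\\
\citet{saxena2026} & MDP & $\Phi$, up to approximation error & $\tO(\epsilon^{-2})$\\
\citet{gaur2026} & MDP & $\Phi$, for a local response & $\tO(\epsilon^{-2})$\\
\midrule
Corollary~\ref{cor:oracle}(a) & finite states & $\Phi$ & $\Oc(\epsilon^{-3/2})$\\
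Corollary~\ref{cor:oracle}(b) & arbitrary states & $\Phi$ & $\tO(\epsilon^{-3/2})$\\
Theorem~\ref{thm:reuse} & reuse, compact $\Xc$ & $\Phi$ & $\Theta(\epsilon^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}\label{sec:related}
\textbf{Bilevel RL.}
The penalty approach of \citet{shen2024} was analyzed with samples by \citet{gaur2025} and, for games, by \citet{zheng2026}. Both assume Polyak--\L{}ojasiewicz conditions. First-order hypergradient formulas for entropy-regularized MDPs are due to \citet{yang2025} and \citet{thoma2024}. The latter also reduce the cost of a small bias by randomly truncating soft Q-learning. The closest rates are those of \citet{saxena2026} and \citet{gaur2026}, who study parameterized policies on continuous spaces. The first allows continuous actions and has an additive approximation error. The second assumes realizable values and sufficiently strong regularization, and needs only trajectories from a reset distribution. We need no realizability and allow any positive regularization weight. On infinite state spaces, however, we need a simulator that can restart from visited states.

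\noindent\textbf{Planning and branching estimators.}
Sparse sampling \citep{kearns2002} estimates values at a cost independent of the number of states. SmoothCruiser \citep{grill2019} linearizes the soft Bellman operator around a rough estimate and follows one sampled action. We borrow this idea and keep all higher-order terms as well. See \citet{dam2026} for a second-order variant, and \citet{meunier2025} for a multilevel method based on an unbiased estimator of the soft Bellman operator. Our estimator is unbiased for the fixed point of that operator. Representing the solution of a nonlinear equation by a branching process is classical for semilinear PDEs \citep{mckean1975,henry2019}.

\noindent\textbf{Variance reduction.}
Our outer loop is the recursive estimator of \citet{nguyen2017} and \citet{fang2018}, in the projected form of \citet{wang2019}, and its analysis is standard. The proof of Corollary~\ref{cor:general} tracks an inner map and its Jacobian, as in \citet{zhang2021}. The new ingredient is the unbiased, mean-square smooth estimator that these methods require.

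\section{Problem Formulations}\label{sec:formulation}
This section describes the two levels and the sampling model, and then checks the standard applications.

\subsection{Bilevel RL with a lower-level MDP or game}
Let $\Xc\subseteq\R^d$ be closed and convex. Let $\Sc$ be a state space and $\Ac=\Ac_1\times\Ac_2$ a finite joint action set. An MDP is the case $|\Ac_2|=1$. All spaces are standard Borel and all maps are measurable. Playing $a$ at $s$ produces an outcome $\xi\sim\Pc_x(\cdot|s,a)$, which determines a next state $s'$ and a reward $r_x(\xi)$. Player 1 maximizes, and player 2 minimizes,
\[
\E\sum_{t\ge0}\gamma^t\Big(r_x(\xi_t)-\tau\KL\big(\pi_1(s_t)\|\mu_1(s_t)\big)+\tau\KL\big(\pi_2(s_t)\|\mu_2(s_t)\big)\Big).
\]
Here $\gamma\in[0,1)$, and $\mu_1,\mu_2$ are known reference policies with full support. Uniform references give entropy regularization. We take $\tau\in(0,1]$, since a larger $\tau$ is handled by dividing the objective by $\tau$.

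For $q\in\R^{\Ac_1\times\Ac_2}$, the stage game at $s$ has value
\[
F_s(q)\coloneqq\max_{p_1\in\Delta(\Ac_1)}\min_{p_2\in\Delta(\Ac_2)}\Big\{p_1^\top qp_2-\tau\KL(p_1\|\mu_1(s))+\tau\KL(p_2\|\mu_2(s))\Big\}.
\]
Its saddle point $(p_1,p_2)$ is unique and has positive entries. Write $\pi_s(q)=p_1\otimes p_2$. By Danskin's theorem $\nabla F_s=\pi_s$, so $F_s$ is $1$-Lipschitz in $\|\cdot\|_\infty$. Also $F_s(0)=0$. With $Q(s)=Q(s,\cdot)$, the Bellman operator
\begin{equation}\label{eq:bellman}
(\Tc_xQ)(s,a)\coloneqq\E_{\xi\sim\Pc_x(\cdot|s,a)}\big[r_x(\xi)+\gamma F_{s'}(Q(s'))\big]
\end{equation}
is therefore a $\gamma$-contraction on bounded functions. Its fixed point $Q_x$ gives the lower-level solution $\pi_x^*(s)=\pi_s(Q_x(s))$.

The leader evaluates a policy $\pi$ through an \emph{episode} $\omega=(o_0,a_0,\dots,o_{T-1},a_{T-1},o_T)$. The length $T$ is drawn first, from a fixed law. Each observation $o_t$ is drawn from a kernel $\Kc_x$ given $T$ and the past. For $t<T$ it determines a state $s_t$, and $a_t\sim\pi(s_t)$. Given a loss $\ell_x(\omega)$ and a policy-independent cost $f_0$, the problem is
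\begin{equation}\label{eq:problem}
\boxed{\ \min_{x\in\Xc}\ \Phi(x)\coloneqq f_0(x)+\Psi(x),\qquad \Psi(x)\coloneqq\E_{\omega\sim(\Kc_x,\pi_x^*)}[\ell_x(\omega)].\ }
\end{equation}
General smooth objectives $f(x,\pi)$ are treated in Corollary~\ref{cor:general}.

Fix $G\ge1$ and $H\ge1/(1-\gamma)$. The model is defined on the open $1/G$-neighborhood of $\Xc$. Call a function of $x$ \emph{regular} if, on this set, its gradient has norm at most $G$ and is $G^2$-Lipschitz.

\begin{assumption}[Regularity]\label{asp:reg}
The following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For all $\xi$ and $\omega$, the functions $r_x(\xi)$ and $\ell_x(\omega)$ are regular and lie in $[-1,1]$.
\item For each $z\in\Xc$, the kernel $\Pc_x$ has a positive density $w_x$ with respect to $\Pc_z$, where $w_z=1$ and $\log w_x$ is regular for every outcome. The same holds for $\Kc_x$, whose density is also written $w_x$.
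\item $\E e^{T/H}\le3$.
\item $f_0$ is differentiable, is bounded below on $\Xc$, and has an unbiased stochastic gradient $g_0(x;\zeta)$ with variance at most $\sigma_0^2$ and $\E\|g_0(x;\zeta)-g_0(x';\zeta)\|^2\le L_0^2\|x-x'\|^2$.
\end{enumerate}
\end{assumption}

A \emph{sample} is a simulator call $\xi\sim\Pc_z(\cdot|s,a)$, an episode, or a draw of $\zeta$. By (c), an episode has mean length at most $H\log3$. On a sample we can evaluate $g_0$, or the values and gradients in $x$ of $r_x,w_x,\ell_x$. Until Section~\ref{sec:reuse}, each sample is evaluated at no more than two points. In the setting of \citet{shen2024}, $\Sc$ is finite and the initial distribution $\rho$ is positive. There a simulator call can be replaced by resetting until $s$ appears, at an expected cost of at most $1/\min_s\rho(s)$ resets.

\subsection{Applications}
The bounds in Assumption~\ref{asp:reg}(a) are normalizations, so we ignore constant factors in the losses below.

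\noindent\textbf{RLHF.} Here $r_x$ is a smooth reward model. An episode consists of two trajectory segments followed by a preference label $o_T$, and $\ell_x$ is the Bradley--Terry loss. The kernels do not depend on $x$, so $w_x=1$. Condition (c) holds once $H\ge T$.

\noindent\textbf{Reward shaping and incentive design.} Again $w_x=1$. Let $\Pr(T=t)=(1-\gamma)\gamma^{t-1}$, and let $-\ell_x$ be the leader's reward at the last step. Then $-\Psi$ is $1-\gamma$ times the leader's discounted return, and (c) holds with $H=2/(1-\gamma)$.

\noindent\textbf{Stackelberg Markov game.} Use the same geometric $T$, and include the leader's action $a_l\sim\pi^l_x(s)$ in each outcome and observation. Then $w_x=\pi^l_x(a_l|s)/\pi^l_z(a_l|s)$. This ratio does not involve the unknown dynamics, and it satisfies (b) for a softmax leader.

\section{Exact Reformulation of Bilevel RL}\label{sec:reform}
We now construct a random function whose mean is $\Psi$. The construction uses the constants
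\begin{equation}\label{eq:constants}
\varrho=\frac{\tau^3}{200H^2},\qquad \sigma=\frac{\varrho}{8\sqrt\nu H^{3/2}},\qquad \eta=\frac{\sigma}{20H},\qquad m=\Big\lceil\frac{H^2}{\eta^2}\Big\rceil,\qquad R=\frac{\eta}{7GH}.
\end{equation}
The proofs hold for any $\nu\ge2$, and we take $\nu=2$ except in Remark~\ref{rem:arith}. None of these constants depends on $\epsilon$.

\subsection{The stage game and its local expansion}
The first step is a power series for the stage equilibrium, with a coefficient bound that is independent of the number of actions. Below, $\beta$ ranges over the nonzero multi-indices in $\mathbb N^{\Ac}$, with $|\beta|=\sum_b\beta_b$ and $D^\beta=\prod_bD_b^{\beta_b}$.

\begin{lemma}[Local expansion]\label{lem:series}
For every $s$ and $q\in[-H,H]^{\Ac}$ there are real coefficients $c_{a,\beta}$ with $\sum_\beta|c_{a,\beta}|\varrho^{|\beta|}\le1$ for each $a\in\Ac$, such that whenever $\|D\|_\infty\le\varrho$,
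\begin{align}
\pi_s(q+D)_a&=\pi_s(q)_a\Big(1+\sum_\beta c_{a,\beta}D^\beta\Big),\label{eq:series-pi}\\
F_s(q+D)-F_s(q)&=\sum_a\pi_s(q)_a\,D_a\Big(1+\sum_\beta\frac{c_{a,\beta}}{|\beta|+1}D^\beta\Big).\label{eq:series-F}
\end{align}
\end{lemma}
Appendix~\ref{app:series} gives the proof. The zero-sum structure enters through the skew-symmetry of the linearized equilibrium equations.

\subsection{The branching surrogate and its properties}
Fix an \emph{anchor} $z\in\Xc$, and let $B(z)$ be the open ball of radius $R$ around it. A \emph{critic at $z$} is a function $\hat Q:\Sc\times\Ac\to[-H,H]$ with $\|\hat Q-Q_z\|_\infty\le\eta$. Put $\hat V(s)=F_s(\hat Q(s))$ and $\hat\pi(s)=\pi_s(\hat Q(s))$.

Substituting \eqref{eq:series-F} into \eqref{eq:bellman} writes the error $Q_x-\hat Q$ as a temporal-difference term plus an average of products of errors at the next state. A product of means is the mean of a product of independent estimates. Algorithm~\ref{alg:tree} applies this fact recursively. Its routines return \emph{functions} of $x\in B(z)$, and none of their random choices depends on $x$. Each output is built from finitely many sums and products of $r_x,w_x,\ell_x$, so its gradient uses only first derivatives of these.

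\begin{algorithm}[t]
\caption{Branching surrogate at anchor $z$ with critic $\hat Q$. Every call uses fresh randomness.}\label{alg:tree}
\begin{algorithmic}[1]
\item[] $\Wt_j(s,a)$, for $j\in\{0,1\}$:
\STATE Take $c_{a,\beta}$ from Lemma~\ref{lem:series} at $q=\hat Q(s)$. Select $\beta$ with probability $p_\beta=H^{-1}|c_{a,\beta}|(\varrho/\nu)^{|\beta|}$. With the remaining probability, return $1$.
\STATE For each $b\in\Ac$, call $\Err(s,b)$ exactly $\beta_b$ times. Let $Y_1,\dots,Y_{|\beta|}$ be the outputs.
\STATE Return $1+\dfrac{c_{a,\beta}}{(|\beta|+1)^j\,p_\beta}\,Y_1\cdots Y_{|\beta|}$.
\item[] $\Err(s,a)$:
\STATE Draw $\xi_1,\dots,\xi_m\sim\Pc_z(\cdot|s,a)$. Set $\delta(x)=\frac1m\sum_{i}w_x(\xi_i)\big(r_x(\xi_i)+\gamma\hat V(s_i')\big)-\hat Q(s,a)$.
\STATE With probability $1-\gamma$, return $\delta$.
\STATE Draw $\xi\sim\Pc_z(\cdot|s,a)$ and $a'\sim\hat\pi(s')$. Return $\delta+w_x(\xi)\,\Wt_1(s',a')\,\Err(s',a')$.
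\item[] $\Sur(z)$:
\STATE Draw $\omega\sim(\Kc_z,\hat\pi)$. Return $\ell_x(\omega)\prod_{t=0}^Tw_x(o_t)\prod_{t=0}^{T-1}\Wt_0(s_t,a_t)$.
\end{algorithmic}
\end{algorithm}

To control values, gradients and smoothness together, define for $u:B(z)\to\R$
\begin{equation}\label{eq:norm}
|u|_z\coloneqq\sup|u|+R\sup\|\nabla u\|+\frac{R^2}{2}\Lip(\nabla u).
\end{equation}
For random $u$, let $\|u\|_z\coloneqq(\E|u|_z^2)^{1/2}$.

\begin{lemma}[Exact correction of the critic]\label{lem:tree}
Let Assumption~\ref{asp:reg} hold and let $\hat Q$ be a critic at $z$. For every $(s,a)$, the calls $Y=\Err(s,a)$ and $U=\Wt_0(s,a)$ terminate almost surely. Their expected numbers of simulator calls are at most $2H(m+1)$ and $m+1$, respectively. For all $x\in B(z)$,
\[
\E Y(x)=Q_x(s,a)-\hat Q(s,a),\quad \|Y\|_z\le\sigma,\qquad \E U(x)=\frac{\pi_x^*(a|s)}{\hat\pi(a|s)},\quad\|U\|_z\le1+\frac1{8H}.
\]
\end{lemma}
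The proof is in Appendix~\ref{app:tree}. The weights are close enough to one that their product along an episode keeps a bounded second moment. This gives the reformulation.

\begin{lemma}[Exact reformulation]\label{lem:surrogate}
Under the conditions of Lemma~\ref{lem:tree}, the call $Z=\Sur(z)$ uses one episode and at most $2H(m+1)$ simulator calls in expectation, and $\|Z\|_z\le2$. For all $x,x'\in B(z)$, we have $\E Z(x)=\Psi(x)$ and
\begin{equation}\label{eq:surrogate}
\E\nabla Z(x)=\nabla\Psi(x),\qquad\E\|\nabla Z(x)\|^2\le\frac4{R^2},\qquad\E\|\nabla Z(x)-\nabla Z(x')\|^2\le\frac{16}{R^4}\|x-x'\|^2.
\end{equation}
In particular, $\|\nabla\Psi\|\le2/R$ and $\nabla\Psi$ is $4/R^2$-Lipschitz on $\Xc$.
\end{lemma}
We prove this in Appendix~\ref{app:surrogate}. The error of the critic affects the law of $Z$ but not its mean, and one critic serves the whole ball.

\section{A Branching-based Bilevel RL Algorithm}\label{sec:algorithm}
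The properties \eqref{eq:surrogate} are those needed for variance reduction. We first analyze the resulting method with a lower-level oracle, and then build the oracle from samples.

\subsection{A variance-reduced algorithm and its convergence}
\begin{assumption}[Oracle of fixed accuracy]\label{asp:oracle}
Given $z\in\Xc$, a possibly randomized oracle returns a critic at $z$.
\end{assumption}
The tolerance $\eta$ is fixed by \eqref{eq:constants}. Thus a critic with a uniform approximation error below $\eta$ is acceptable for every target $\epsilon$. Set
\[
L=L_0+\frac4{R^2},\qquad\bar\sigma=\sigma_0+\frac2R,\qquad\alpha=\frac1{2L},\qquad\Delta\ge f_0(x_1)-\inf_\Xc f_0+2.
\]
Since $|\Psi|\le1$, we have $\Phi(x_1)-\inf_\Xc\Phi\le\Delta$. We measure stationarity by
\[
\Gc(x)\coloneqq\alpha^{-1}\big(x-\Proj_\Xc(x-\alpha\nabla\Phi(x))\big),
\]
which is the hypergradient $\nabla\Phi(x)$ when $\Xc=\R^d$. A point is \emph{$\epsilon$-stationary} if $\|\Gc(x)\|^2\le\epsilon$. Throughout, $0<\epsilon\le1/2$. Algorithm~\ref{alg:main} keeps its critic until the iterate leaves the current ball.

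\begin{algorithm}[t]
\caption{BBRL: Branching-based Bilevel RL}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input $x_1\in\Xc$ and integers $K,n$.
\FOR{$k=1$ {\bfseries to} $K$}
\STATE If $k>1$ and $x_k\in B(z_{k-1})$, keep $z_k=z_{k-1}$ and its critic. Otherwise set $z_k=x_k$ and call the oracle.
\IF{$n$ divides $k-1$}
\STATE Let $g_k$ be the mean of $n^2$ independent copies of $g_0(x_k;\zeta)+\nabla Z(x_k)$, where $Z=\Sur(z_k)$.
\ELSE
\STATE Let $g_k-g_{k-1}$ be the mean of $n$ independent copies of
\[g_0(x_k;\zeta)-g_0(x_{k-1};\zeta)+\nabla Z(x_k)-\nabla Z'(x_{k-1}),\qquad Z=\Sur(z_k).\]
Here $Z'=Z$ if $x_{k-1}\in B(z_k)$. Otherwise $Z'$ is an independent $\Sur(z_{k-1})$.
\ENDIF
\STATE $x_{k+1}=\Proj_\Xc(x_k-\alpha g_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of BBRL]\label{thm:main}
Let Assumptions~\ref{asp:reg} and~\ref{asp:oracle} hold. With $K=\lceil80L\Delta/\epsilon\rceil$ and $n=\lceil5\bar\sigma/\sqrt\epsilon\rceil$, the iterates of Algorithm~\ref{alg:main} satisfy
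\[
\frac1K\sum_{k=1}^K\E\|\Gc(x_k)\|^2\le\epsilon.
\]
The algorithm uses
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item at most $M\coloneqq3Kn+n^2=\Oc(\epsilon^{-3/2})$ episodes and at most $M$ draws of $\zeta$;
\item at most $2H(m+1)M=\Oc(\epsilon^{-3/2})$ simulator calls in expectation;
\item at most $1+K\sqrt\epsilon/(3LR)=\Oc(\epsilon^{-1/2})$ oracle calls in expectation.
\end{enumerate}
The hidden constants are polynomial in $H,\tau^{-1},G,L_0,\sigma_0,\Delta$ and independent of $d$, $|\Sc|$ and $|\Ac|$.
\end{theorem}
The proof appears in Appendix~\ref{app:main}. Unlike \eqref{eq:source}, the bound concerns the original problem, uses no exact policy gradient, and has no term for the oracle's error.

\begin{remark}[Optimality]\label{rem:opt}
With $\ell=0$ and $\Xc=\R^d$, problem \eqref{eq:problem} is single-level optimization under Assumption~\ref{asp:reg}(d). \citet{arjevani2023} show that, for small $\epsilon$ and large enough $d$, every randomized algorithm needs $\Omega(\Delta_0L_0\sigma_0\epsilon^{-3/2})$ draws of $\zeta$ to reach $\E\|\nabla f_0\|\le\sqrt\epsilon$ on some instance with initial gap at most $\Delta_0$. This holds even if each draw is queried at several points simultaneously. Hence no dimension-free bound on the total number of samples has an exponent below $3/2$. This lower bound is inherited from the upper level and does not apply to simulator calls alone. Section~\ref{sec:reuse} addresses those.
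\end{remark}

For finite $\Sc$, the same rates hold for the general upper-level objectives of \citet{shen2024}.

\begin{corollary}[General smooth objective]\label{cor:general}
Let $\Sc$ be finite, and let Assumption~\ref{asp:oracle} and the conditions on $r_x,\Pc_x$ in Assumption~\ref{asp:reg} hold. Let $\Phi(x)=f(x,\pi_x^*)$ have initial gap at most $\Delta$, where $\nabla f$ is $L_f$-Lipschitz and $\|\nabla_\pi f\|\le L_f$ on $\Xc\times\Delta(\Ac)^{\Sc}$. With $L$ and $\bar\sigma$ as given in the proof, the stationarity bound of Theorem~\ref{thm:main} is attained with $\Oc(\epsilon^{-1})$ evaluations of $\nabla f$ and, in expectation, $\Oc(\epsilon^{-3/2})$ simulator calls and $\Oc(\epsilon^{-1/2})$ oracle calls. The constants now also depend polynomially on $|\Sc|,|\Ac|,L_f$.
\end{corollary}
See Appendix~\ref{app:general}. When $\Xc$ is compact, the bound on $\nabla_\pi f$ holds after enlarging $L_f$.

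\subsection{Building the oracle from samples}
Because the oracle's tolerance is fixed, simple methods can supply it without changing the exponent.

\begin{corollary}[Total sample complexity]\label{cor:oracle}
Under Assumption~\ref{asp:reg} alone, an $\epsilon$-stationary point can be found with probability at least $3/4$ using the following total numbers of samples. Here $C$ is polynomial in $H,\tau^{-1},G,L_0,\sigma_0,\Delta$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For finite $\Sc$: \ $C\big(\epsilon^{-3/2}+|\Sc||\Ac|\,\epsilon^{-1/2}\log(|\Sc||\Ac|/\epsilon)\big)$.
\item For arbitrary $\Sc$: \ $C\,(2|\Ac|H/\tau)^{\Oc(H\log(2H/\tau))}\,\epsilon^{-3/2}\log(1/\epsilon)$.
\end{enumerate}
\end{corollary}
Appendix~\ref{app:oracle} contains the proof. In (a), the size of the model enters only the lower-order term. Part (b) needs no function approximation, but its constant is exponential in the horizon.

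\begin{remark}[Arithmetic cost]\label{rem:arith}
Our bounds count samples. They treat the solution of a known stage game, which is a softmax for an MDP, as an exact operation. To select $\beta$ in $\Wt_j$, one can propose a degree $k$ with probability $\nu^{-k}/H$ and then select $\beta$ of that degree with probability $|c_{a,\beta}|\varrho^k$. Matching degrees in \eqref{eq:fixed} gives these coefficients in $\mathrm{poly}(k,|\Ac|)\,|\Ac|^k$ operations. Taking $\nu=2|\Ac|$ makes the expected work per selection polynomial. The sample constants then depend polynomially on $|\Ac|$.
\end{remark}

\section{Bilevel RL with Reusable Samples}\label{sec:reuse}
In the applications, $r_x$, $w_x$ and $\ell_x$ are known formulas, so a stored sample can be evaluated at any number of points. A stored surrogate then remains useful on its whole ball. This lowers the amount of data further.

\begin{theorem}[Sample complexity with reuse]\label{thm:reuse}
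Let Assumption~\ref{asp:reg} hold. Suppose that $\nabla f_0$ is known and that stored samples can be evaluated at any $x$. Consider finding an $\epsilon$-stationary point with probability at least $3/4$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Let $\Xc$ be covered by $N$ balls $B(z_i)$ with $z_i\in\Xc$, and let Assumption~\ref{asp:oracle} hold. Then $N$ oracle calls and, in expectation, $CN^3d\,\epsilon^{-1}$ episodes and simulator calls suffice.
\item Let $\Sc$ be finite, and let $\Pc_x=\Pc$ have at most $J$ possible outcomes at each $(s,a)$. Then $CJ|\Sc|^2|\Ac|^2\epsilon^{-1}$ simulator calls and $C\epsilon^{-3/2}$ episodes suffice, for any $\Xc$ and $d$ and with no oracle.
\item For $\epsilon\le1/400$ there are two instances with $\Xc=[-1,1]$, one state, two actions and the same known upper level, such that any algorithm using only samples needs at least $1/(800\epsilon)$ simulator calls in expectation on one of them. For $\epsilon\le\eta^2/25$, this remains true when an oracle satisfying Assumption~\ref{asp:oracle} is provided.
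\end{enumerate}
Here $C$ is polynomial in $H,\tau^{-1},G,L_0,\Delta$.
\end{theorem}
The proof is given in Appendix~\ref{app:reuse}. Parts (a) and (c) show that the sample complexity on a fixed compact domain is $\Theta(\epsilon^{-1})$, although $N$ is in general exponential in $d$. Parts (b) and (c) give the same rate for lower-level simulator calls, with polynomial constants.

\section{Concluding Remarks}
A lower-level solution of fixed accuracy is enough to sample the bilevel RL objective and its gradient without bias. As a result, regularized bilevel RL can be solved at the single-level sample rate, for MDPs and for zero-sum games. The constants in \eqref{eq:constants} are conservative, and we make no claim about practical performance. It remains open to find the sharp dependence on $H$ and $\tau$, to allow critics that are accurate only on average, and to reach the same rate on infinite state spaces without restarts.

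\clearpage
\appendix
\begin{center}{\large\bf Appendix for\\ ``\FullTitle''}\end{center}

\section{Preliminary results}
Throughout the appendix, $\theta\coloneqq GR=\eta/(7H)$. By \eqref{eq:constants}, $3\theta\le1/(8H)$ and $\sigma\le\varrho$. We also use $\gamma\le1-1/H$, which gives $1+\gamma H\le H$ and $\|Q_x\|_\infty\le H$.

\begin{lemma}[Properties of the norm]\label{lem:norm}
We have $|uv|_z\le|u|_z|v|_z$. Under Assumption~\ref{asp:reg}, for every sample,
\[
|r_x-r_z|_z\le3\theta,\qquad|\ell_x|_z\le e^\theta,\qquad|w_x|_z\le e^{3\theta},\qquad|w_x-1|_z\le3\theta e^{3\theta},
\]
where each expression is viewed as a function of $x$.
\end{lemma}
\begin{proof}
Let $u_0,u_1,u_2$ be the three terms of \eqref{eq:norm}. The product rule on the convex set $B(z)$ gives
\[
(uv)_0\le u_0v_0,\qquad(uv)_1\le u_0v_1+u_1v_0,\qquad(uv)_2\le u_0v_2+u_1v_1+u_2v_0.
\]
Summing proves the first claim. A regular function that vanishes at $z$ has norm at most $\theta+\theta+\theta^2/2\le3\theta$. This applies to $r_x-r_z$ and to $\log w_x$. The exponential series then gives $|w_x-1|_z\le e^{3\theta}-1$, which implies both bounds on $w_x$. Finally, $|\ell_x|_z\le1+\theta+\theta^2/2$.
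\end{proof}

\begin{lemma}[Inexact projected gradient]\label{lem:descent}
Let $\nabla\Phi$ be $L$-Lipschitz on $\Xc$, let $\Phi(x_1)-\inf_\Xc\Phi\le\Delta$, and let $x_{k+1}=\Proj_\Xc(x_k-\alpha g_k)$ with $\alpha=1/(2L)$. Put $d_k=x_{k+1}-x_k$ and $e_k=g_k-\nabla\Phi(x_k)$. Then
\[
L^2\sum_{k=1}^K\|d_k\|^2\le2L\Delta+\frac12\sum_{k=1}^K\|e_k\|^2,\qquad\|\Gc(x_k)\|^2\le8L^2\|d_k\|^2+2\|e_k\|^2.
\]
\end{lemma}
\begin{proof}
The projection satisfies $\langle g_k,d_k\rangle\le-2L\|d_k\|^2$, and $|\langle e_k,d_k\rangle|\le L\|d_k\|^2+\|e_k\|^2/(4L)$. Smoothness therefore gives
\[
\Phi(x_{k+1})-\Phi(x_k)\le\langle g_k-e_k,d_k\rangle+\frac L2\|d_k\|^2\le-\frac L2\|d_k\|^2+\frac{\|e_k\|^2}{4L}.
\]
Sum over $k$ and multiply by $2L$ to get the first bound. The projection is nonexpansive, so $\|\Gc(x_k)\|\le2L\|d_k\|+\|e_k\|$, which gives the second.
\end{proof}

\section{Proofs for Section~\ref{sec:reform}}
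\subsection{Proof of Lemma~\ref{lem:series}}\label{app:series}
\begin{proof}
Stack the strategies of the two players into one vector with two blocks, indexed by $\Ac_1\sqcup\Ac_2$. Let $\hat p$ be the saddle point at $q$, let $\mu$ be the stacked reference policy at $s$, and put
\[
\Sigma=\mathrm{diag}(\hat p),\qquad \mathsf J(q)=\begin{pmatrix}0&q\\-q^\top&0\end{pmatrix}.
\]
Let $\mathsf C$ be the matrix that subtracts from each block its $\hat p$-weighted mean. Its kernel consists of the vectors that are constant on each block. The stage game is concave-convex, so a pair $p$ of positive distributions is the saddle point at $q'$ if and only if
\begin{equation}\label{eq:kkt}
\mathsf C\big[\tau\log(p/\mu)-\mathsf J(q')p\big]=0.
\end{equation}
Scalar functions of vectors act entrywise.

\textbf{(1) The linearized equation.} Use the inner product $u^\top\Sigma v$, with norm $\|\cdot\|_\Sigma$. In this inner product $\mathsf C$ is an orthogonal projection and $\mathsf J(q)\Sigma$ is skew-adjoint. Hence $\mathsf W=\tau^{-1}\mathsf C\mathsf J(q)\Sigma\mathsf C$ is skew-adjoint, and $\|(I-\mathsf W)u\|_\Sigma\ge\|u\|_\Sigma$. Define $\mathsf N=(I-\mathsf W)^{-1}\mathsf C$. If $u=\mathsf Ny$, then $u=\mathsf Cy+\mathsf Wu$, so
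\begin{equation}\label{eq:linear}
\mathsf Cu=u,\qquad u=\mathsf C\big[y+\tau^{-1}\mathsf J(q)\Sigma u\big].
\end{equation}
Moreover $\|u\|_\Sigma\le\|y\|_\Sigma\le\sqrt2\|y\|_\infty$. Cauchy--Schwarz within one block gives $\|\mathsf J(q)\Sigma u\|_\infty\le H\|u\|_\Sigma$. Since $\mathsf C$ at most doubles the sup norm, \eqref{eq:linear} yields
\[
\|u\|_\infty\le(2+2\sqrt2H/\tau)\|y\|_\infty\le\kappa\|y\|_\infty,\qquad\kappa\coloneqq5H/\tau.
\]
Thus every row of $\mathsf N$ has $\ell_1$ norm at most $\kappa$.

\textbf{(2) A fixed point among power series.} Give a real power series $h(D)=h_0+\sum_\beta h_\beta D^\beta$ the norm $|h_0|+\sum_\beta|h_\beta|\varrho^{|\beta|}$. The series of finite norm form a Banach algebra. For a vector of series, use the largest norm of an entry. By step (1), $\mathsf N$ has norm at most $\kappa$ on such vectors. Each entry of $\mathsf J(D)\Sigma y$ is, up to sign, a $\hat p$-average of products of one variable with one entry of $y$. So $\mathsf J(D)\Sigma$ has norm at most $\varrho$.

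Let $t=1/(4\kappa)\le1/20$, so that $\kappa\varrho/\tau=t/2$. Consider the closed set of vectors $v$ with zero constant terms and norm at most $t$. On this set, $\phi(v)=v-\log(1+v)=\sum_{k\ge2}(-v)^k/k$ has norm at most $t^2$ and is $2t$-Lipschitz. The right side of
\begin{equation}\label{eq:fixed}
v=\mathsf N\big[\phi(v)+\tau^{-1}\mathsf J(D)\Sigma(\mathbf1+v)\big]
\end{equation}
then has zero constant terms and norm at most $\kappa t^2+t(1+t)/2\le t$. Its Lipschitz constant is at most $2\kappa t+t/2<1$. By the contraction principle, \eqref{eq:fixed} has a solution $v$ in this set.

\textbf{(3) Identification.} Evaluate $v$ at a real $D$ with $\|D\|_\infty\le\varrho$, and put $p=\Sigma(\mathbf1+v)$. Since $\|v\|_\infty\le t$ and $\mathsf Cv=v$, both blocks of $p$ are positive distributions. By \eqref{eq:linear} and \eqref{eq:fixed},
\[
\mathsf C\big[\tau\log(p/\hat p)-\mathsf J(q)(p-\hat p)-\mathsf J(D)p\big]=0.
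\]
Adding \eqref{eq:kkt} for $(\hat p,q)$ gives \eqref{eq:kkt} for $(p,q+D)$. Thus \eqref{eq:series-pi} holds, where $c_{a,\beta}$ are the coefficients of $v_{a_1}+v_{a_2}+v_{a_1}v_{a_2}$. This series has norm at most $2t+t^2\le1$. Finally,
$F_s(q+D)-F_s(q)=\int_0^1\langle\pi_s(q+uD),D\rangle\,du$,
and termwise integration gives \eqref{eq:series-F}. The coefficients are limits of the contraction iterates, so they are measurable in $(s,q)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}
\begin{proof}
\textbf{(1) Size of the tree.} Since $k\nu^{-k}\le1/2$ for $k\ge1$, Lemma~\ref{lem:series} gives
\[
\sum_\beta p_\beta\le\sum_\beta|\beta|p_\beta\le\frac1{2H}.
\]
So $\Wt_j$ is well defined, and it directly makes at most $1/(2H)$ calls of $\Err$ in expectation. Define the children of an $\Err$ call to be the $\Err$ calls it makes, either directly or through its own call of $\Wt_1$. Whatever its arguments, the expected number of children is at most $\gamma(1+1/(2H))\le1-1/(2H)$. Summing over generations, the expected size of the tree is at most $2H$. Each node makes at most $m+1$ simulator calls. This proves termination and both cost bounds.

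\textbf{(2) The temporal-difference term.} Let $y_i=r_z(\xi_i)+\gamma\hat V(s_i')$, so that $|y_i|\le H$. Then
\[
\delta=\Big[\frac1m\sum_iy_i-\hat Q(s,a)\Big]+\frac1m\sum_i\Big[(w_x(\xi_i)-1)y_i+w_x(\xi_i)\big(r_x(\xi_i)-r_z(\xi_i)\big)\Big].
\]
The first bracket is constant in $x$. Its mean is $(\Tc_z\hat Q-\hat Q)(s,a)$, of absolute value at most $2\eta$, and its standard deviation is at most $H/\sqrt m\le\eta$. By Lemma~\ref{lem:norm}, the remaining term has norm at most $3\theta e^{3\theta}(H+1)\le7\theta H=\eta$. Hence
\begin{equation}\label{eq:td}
\|\delta\|_z\le4\eta=\frac{\sigma}{5H}.
\end{equation}

\textbf{(3) Second moments.} Suppose that the $\Err$ calls inside a call $U_j=\Wt_j(s,a)$ are replaced by independent random functions with $\|\cdot\|_z\le\sigma$. By submultiplicativity and independence, summing over $\beta$ with $p_\beta>0$,
\begin{equation}\label{eq:weight}
\|U_j-1\|_z^2\le\sum_\beta\frac{c_{a,\beta}^2\,\sigma^{2|\beta|}}{p_\beta}=H\sum_\beta|c_{a,\beta}|\varrho^{|\beta|}\Big(\frac{\nu\sigma^2}{\varrho^2}\Big)^{|\beta|}\le\frac{H\nu\sigma^2}{\varrho^2}=\frac1{64H^2}.
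\end{equation}
In particular, $\|U_j\|_z\le1+1/(8H)\le e^{1/(8H)}$.

Let $Y^{(k)}$ be the output of $\Err(s,a)$ when all calls of generation $k$ return $0$, the root being generation $0$. We claim that $\|Y^{(k)}\|_z\le\sigma$ for all $(s,a)$. This holds for $k=0$. Assume it for $k$. Given $\xi$ and $a'$, the two recursive factors in $Y^{(k+1)}$ are independent, and they are present with probability $\gamma$. By \eqref{eq:td}, \eqref{eq:weight} and Lemma~\ref{lem:norm},
\[
\|Y^{(k+1)}\|_z\le\frac\sigma{5H}+\sqrt\gamma\,e^{3\theta}e^{1/(8H)}\sigma\le\frac\sigma{5H}+e^{-1/(4H)}\sigma\le\sigma.
\]
Here we used $\sqrt\gamma\le e^{-1/(2H)}$, and $e^{-u}\le1-4u/5$ for $0\le u\le1/4$. This proves the claim.

The random choices never depend on returned values, and the tree is finite. Hence, almost surely, $Y^{(k)}=Y$ for all large $k$. Fatou's lemma gives $\|Y\|_z\le\sigma$, and \eqref{eq:weight} then gives the bound on $U$.

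\textbf{(4) Means.} Fix $x\in B(z)$, and let $D(s,a)$ be the mean of $\Err(s,a)$ at $x$. By step (3), $\|D\|_\infty\le\sigma\le\varrho$ and all the products below are integrable. Independence gives
\begin{equation}\label{eq:weightmean}
\E\,\Wt_j(s,a)(x)=1+\sum_\beta\frac{c_{a,\beta}}{(|\beta|+1)^j}D(s)^\beta.
\end{equation}
By \eqref{eq:series-F}, the mean of $\Wt_1(s',a')\,\Err(s',a')$ at $x$, given $s'$, is $F_{s'}(\hat Q(s')+D(s'))-\hat V(s')$. Adding the mean of $\delta(x)$ cancels $\hat V$ and leaves
\[
D(s,a)=\E_{\xi\sim\Pc_z(\cdot|s,a)}\Big[w_x(\xi)\Big(r_x(\xi)+\gamma F_{s'}\big(\hat Q(s')+D(s')\big)\Big)\Big]-\hat Q(s,a).
\]
Since $w_x$ is the density of $\Pc_x$, this says $\hat Q+D=\Tc_x(\hat Q+D)$. The bounded fixed point is unique, so $D=Q_x-\hat Q$. The formula for $\E U(x)$ now follows from \eqref{eq:weightmean} with $j=0$ and \eqref{eq:series-pi}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:surrogate}}\label{app:surrogate}
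\begin{proof}
By Lemma~\ref{lem:tree}, the expected number of simulator calls is at most $(m+1)\E T\le2H(m+1)$. Given $\omega$, the weights are independent, so
\[
\E\big[|Z|_z^2\,\big|\,\omega\big]\le e^{2\theta}e^{6\theta(T+1)}e^{T/(4H)}\le e^{8\theta}e^{T/(2H)}.
\]
Jensen's inequality and Assumption~\ref{asp:reg}(c) give $\|Z\|_z^2\le e^{1/3}\sqrt3\le4$. Also
\[
\E[Z(x)\,|\,\omega]=\ell_x(\omega)\prod_{t=0}^Tw_x(o_t)\prod_{t=0}^{T-1}\frac{\pi_x^*(a_t|s_t)}{\hat\pi(a_t|s_t)}.
\]
The two products form the density of the episode law under $(\Kc_x,\pi_x^*)$ with respect to its law under $(\Kc_z,\hat\pi)$. Hence $\E Z(x)=\Psi(x)$.

By \eqref{eq:norm}, $\sup\|\nabla Z\|\le|Z|_z/R$ and $\Lip(\nabla Z)\le2|Z|_z/R^2$. The first bound justifies differentiating under the expectation, and the two together give \eqref{eq:surrogate}. For the last claim, take the critic $\hat Q=Q_z$ at each $z\in\Xc$. The bounds on $\nabla\Psi$ then hold on every $B(z)$, and so on the convex set $\Xc$.
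\end{proof}

\section{Proofs for Section~\ref{sec:algorithm}}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
By Lemma~\ref{lem:surrogate} and Assumption~\ref{asp:reg}(d), $\nabla\Phi$ is $L$-Lipschitz. Use the notation of Lemma~\ref{lem:descent}. At iteration $k$, condition on the past, including $x_k$ and the current critic. Note that $x_k\in B(z_k)$ always holds.

If $n$ divides $k-1$, each copy is unbiased for $\nabla\Phi(x_k)$ and has variance at most $\bar\sigma^2$. So $\E\|e_k\|^2\le\bar\sigma^2/n^2\le\epsilon/25$.

Otherwise each copy has mean $\nabla\Phi(x_k)-\nabla\Phi(x_{k-1})$. We claim that its conditional $L^2$ norm is at most $L\|d_{k-1}\|$. The $g_0$ terms contribute at most $L_0\|d_{k-1}\|$. If $Z'=Z$, the other terms contribute at most $4\|d_{k-1}\|/R^2$ by \eqref{eq:surrogate}. If instead $x_{k-1}\notin B(z_k)$, then the anchor has just changed, so $z_k=x_k$ and $\|d_{k-1}\|\ge R$. The other terms then contribute at most $4/R\le4\|d_{k-1}\|/R^2$. This proves the claim, and hence
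\[
\E\|e_k\|^2\le\E\|e_{k-1}\|^2+\frac{L^2}{n}\E\|d_{k-1}\|^2.
\]

Let $\mathcal E=\sum_{k\le K}\E\|e_k\|^2$ and $\mathcal D=L^2\sum_{k\le K}\E\|d_k\|^2$. Both are finite, by induction on $k$. When the recursion is unrolled, each $d_j$ appears in fewer than $n$ of the bounds. Therefore
\begin{equation}\label{eq:tracking}
\mathcal E\le K\epsilon/25+\mathcal D.
\end{equation}
Lemma~\ref{lem:descent} gives $\mathcal D\le2L\Delta+\mathcal E/2$. Combining the two, $\mathcal D\le4L\Delta+K\epsilon/25\le0.09K\epsilon$, and so
\[
\sum_{k=1}^K\E\|\Gc(x_k)\|^2\le8\mathcal D+2\mathcal E\le10\mathcal D+0.08K\epsilon\le K\epsilon.
\]

The algorithm draws at most $(K/n+1)n^2+2Kn=M$ surrogates and at most as many $\zeta$. With Lemma~\ref{lem:surrogate}, this gives (i) and (ii). Between consecutive oracle calls the iterates travel a distance of at least $R$. By Cauchy--Schwarz, $\E\sum_k\|d_k\|\le\sqrt{K\mathcal D}/L\le0.3K\sqrt\epsilon/L$, which gives (iii).
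\end{proof}

\subsection{Proof of Corollary~\ref{cor:general}}\label{app:general}
\begin{proof}
Lemma~\ref{lem:tree} uses only the conditions on $r_x$ and $\Pc_x$. Let $\tilde\pi(x)$ have entries $\hat\pi(a|s)\Wt_0(s,a)(x)$, and put $\tilde\Theta(x)=(\tilde\pi(x),R\nabla\tilde\pi(x))$, with the Euclidean norm on all entries. One draw costs at most $|\Sc||\Ac|(m+1)$ simulator calls in expectation. By Lemma~\ref{lem:tree} and \eqref{eq:norm}, on $B(z)$ its mean is $\Theta(x)=(\pi_x^*,R\nabla\pi_x^*)$, and
\[
\E\|\tilde\Theta(x)\|^2\le4|\Sc|,\qquad\E\|\tilde\Theta(x)-\tilde\Theta(x')\|^2\le16|\Sc|\,\|x-x'\|^2/R^2.
\]
For $\vartheta=(p,W)$, let $\bar p$ be the projection of $p$ onto $\Delta(\Ac)^\Sc$, and define
\[
\Gamma(x,\vartheta)=\nabla_xf(x,\bar p)+R^{-1}W^\top\nabla_\pi f(x,\bar p).
\]
Then $\nabla\Phi(x)=\Gamma(x,\Theta(x))$. Put $\Lambda=L_f\big(1+(1+2\sqrt{|\Sc|})/R\big)$. Since $\|\Theta\|\le2\sqrt{|\Sc|}$, the triangle inequality gives
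\[
\|\Gamma(x,\vartheta)-\nabla\Phi(x)\|\le\Lambda\|\vartheta-\Theta(x)\|,\qquad\|\Gamma(x,\Theta(x'))-\nabla\Phi(x')\|\le\Lambda\|x-x'\|.
\]
So $\nabla\Phi$ is $L$-Lipschitz with $L=\Lambda(1+4\sqrt{|\Sc|}/R)$. Set $\bar\sigma=2\Lambda\sqrt{|\Sc|}$.

Run the recursion of Algorithm~\ref{alg:main} with $\tilde\Theta$ in place of $g_0+\nabla Z$ to obtain $\vartheta_k$, and step along $g_k=\Gamma(x_k,\vartheta_k)$. The argument for \eqref{eq:tracking} applies to $\Lambda(\vartheta_k-\Theta(x_k))$, whose norm is at least $\|e_k\|$. Thus \eqref{eq:tracking} holds, and the rest of Appendix~\ref{app:main} is unchanged.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:oracle}}\label{app:oracle}
\begin{proof}
We first give two estimators, each of which fails with probability at most $p$.

\textbf{(a)} Draw $\lceil2H^4\eta^{-2}\log(2|\Sc||\Ac|/p)\rceil$ outcomes from $\Pc_z$ at every pair. Let $\hat Q$ be the fixed point of the empirical operator $\hat\Tc_z$. It lies in $[-H,H]$, and contraction gives $\|\hat Q-Q_z\|_\infty\le H\|\hat\Tc_zQ_z-Q_z\|_\infty$. By Hoeffding's inequality, this is at most $\eta$ with probability at least $1-p$.

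\textbf{(b)} We estimate $Q_z(s)$ at a single state by sparse sampling \citep{kearns2002}. The estimate of depth $0$ is zero. At depth $j+1$, for each action, average $b$ independent copies of $r_z(\xi)+\gamma F_{s'}(q')$, where $q'$ is a fresh estimate of depth $j$ at $s'$. All estimates lie in $[-H,H]$. Let $u_j$ be the supremum over $s$ of the expected sup-norm error at depth $j$. The bias at depth $j+1$ is at most $\gamma u_j$, so Hoeffding's maximal inequality gives
\[
u_{j+1}\le\gamma u_j+H\sqrt{2\log(2|\Ac|)/b}.
\]
Take $b=\lceil128H^4\eta^{-2}\log(2|\Ac|)\rceil$ and depth $h=\lceil H\log(8H/\eta)\rceil$. Then $u_h\le\eta/4$, so the error exceeds $\eta$ with probability at most $1/4$. The coordinatewise median of $\Oc(\log(1/p))$ copies fails with probability at most $p$. Its cost is $\Oc((b|\Ac|)^h\log(1/p))$ simulator calls.

Run this estimator once for each newly sampled state in Algorithm~\ref{alg:tree}, and use the result for all calls at that occurrence of the state. Formally, attach to every sampled state an independent seed that carries the estimator's randomness. This enlarges $\Sc$ without changing $Q_x$ or $\Phi$, and the estimate becomes a fixed measurable function of the enlarged state.

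\textbf{Conclusion.} In either case, consider an ideal run in which every failed estimate is replaced by the exact value of $Q_z$. This run satisfies Assumption~\ref{asp:oracle}. Apply Theorem~\ref{thm:main} with accuracy $\epsilon/16$ and output a uniformly chosen iterate. By Markov's inequality, it fails to be $\epsilon$-stationary with probability at most $1/16$.

Abort if the number of oracle calls, the number of simulator calls made by Algorithm~\ref{alg:tree} itself, or the total episode length exceeds $32$ times the bound on its mean. In the ideal run this has probability at most $3/32$. Before any abort, the estimator is run at most $C\epsilon^{-1/2}$ times in (a) and at most $C\epsilon^{-3/2}$ times in (b). Choose $1/p$ to be $16$ times this number. The real and ideal runs then differ with probability at most $1/16$. The total failure probability is at most $7/32<1/4$, and adding the cost of the estimators gives the stated bounds.
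\end{proof}

\section{Proof of Theorem~\ref{thm:reuse}}\label{app:reuse}
\begin{proof}
\textbf{(a)} At an anchor $z$, draw surrogates $Z_1,\dots,Z_n$ and let $\bar Z$ be their mean. We claim that, for an absolute constant $c$,
\begin{equation}\label{eq:uniform}
\E\sup_{x\in B(z)}\|\nabla\bar Z(x)-\nabla\Psi(x)\|\le\frac cR\sqrt{\frac dn}.
\end{equation}
By symmetrization, the left side is at most twice the expected supremum of $n^{-1}\sum_j\varepsilon_j\langle u,\nabla Z_j(x)\rangle$ over $x\in B(z)$ and $\|u\|\le1$, where the $\varepsilon_j$ are independent signs. Let $V^2=n^{-1}\sum_j|Z_j|_z^2$. Given the $Z_j$, this process is centered, and by \eqref{eq:norm} it has sub-Gaussian increments for the metric
\[
\frac{2V}{R\sqrt n}\Big(\|u-u'\|+\frac{\|x-x'\|}R\Big).
\]
Dudley's inequality \citep[Theorem 8.1.3]{vershynin2018} bounds the expected supremum of such a process by an absolute constant times $\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$, where $\mathcal N(t)$ is the covering number at radius $t$. For a product of two $d$-dimensional balls, the integral is $\Oc(V\sqrt{d/n}/R)$. Since $\E V\le2$, this proves \eqref{eq:uniform}.

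Now take $n=\lceil400c^2N^2d/(R^2\epsilon)\rceil$ surrogates at each of the $N$ anchors. By Markov's inequality, with probability at least $3/4$ all $N$ suprema are at most $\sqrt\epsilon/5$. Run $K=\lceil80L\Delta/\epsilon\rceil$ projected gradient steps with $g_k=\nabla f_0(x_k)+\nabla\bar Z(x_k)$, using any ball that contains $x_k$. On this event $\|e_k\|^2\le\epsilon/25$ for all $k$. By Lemma~\ref{lem:descent}, the index $k$ with the smallest $\|d_k\|$ satisfies $L^2\|d_k\|^2\le\epsilon/40+\epsilon/50$, and hence $\|\Gc(x_k)\|^2\le\epsilon$. The cost of the $Nn$ surrogates follows from Lemma~\ref{lem:surrogate}.

\textbf{(b)} Draw $n$ outcomes at each pair, and let $\Pc'$ be the empirical kernel. Let $Q'_x$ and $\Phi'$ be the Q function and objective when $\Pc'$ replaces $\Pc$ in the lower level, with $\Kc_x$ unchanged. This model also satisfies Assumption~\ref{asp:reg}. Put $\chi=\max_{s,a}\KL(\Pc'(\cdot|s,a)\|\Pc(\cdot|s,a))$. KL divergence is at most chi-square divergence, whose mean for an empirical law on $J$ points is $(J-1)/n$. Hence $\E\chi\le J|\Sc||\Ac|/n$. We claim that
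\begin{equation}\label{eq:plugin}
\sup_{x\in\Xc}\|\nabla\Phi'(x)-\nabla\Phi(x)\|^2\le\frac{32}{R^2}\max\Big\{H(m+1),\frac{H^4}{\eta^2}\Big\}\,\chi.
\end{equation}
The left side is at most $16/R^2$ by Lemma~\ref{lem:surrogate}, so we may assume $\chi\le\eta^2/(2H^4)$. Fix $x$. Contraction and Pinsker's inequality give $\|Q_x'-Q_x\|_\infty\le H^2\sqrt{2\chi}\le\eta$. Thus $Q_x$ is a critic at $x$ for both models.

Let $\mathbb P$ and $\mathbb P'$ be the laws of the full record of $\Sur(x)$ with this critic under the two models. The vector $\nabla Z(x)$ is the same function of the record in both. Only the simulator calls have different conditional laws, so the chain rule and Lemma~\ref{lem:surrogate} give $\KL(\mathbb P'\|\mathbb P)\le2H(m+1)\chi$. By Cauchy--Schwarz,
\[
\Big\|\int\nabla Z(x)\,(d\mathbb P'-d\mathbb P)\Big\|^2\le\int\big(\sqrt{d\mathbb P'}-\sqrt{d\mathbb P}\big)^2\cdot2\int\|\nabla Z(x)\|^2(d\mathbb P'+d\mathbb P)\le\frac{16}{R^2}\KL(\mathbb P'\|\mathbb P).
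\]
By unbiasedness in both models, this proves \eqref{eq:plugin}.

Choose $n=\lceil CJ|\Sc||\Ac|/\epsilon\rceil$ so that the right side of \eqref{eq:plugin} has mean at most $\epsilon/16$. Run Algorithm~\ref{alg:main} on $\Phi'$ with accuracy $\epsilon/16$. Its oracle and simulator use only the stored data. Since the projection is nonexpansive, a uniformly chosen iterate satisfies $\E\|\Gc(x)\|^2\le2\epsilon/16+2\epsilon/16=\epsilon/4$. Markov's inequality completes this part.

\textbf{(c)} Take $\gamma=0$, $\tau=G=H=1$, $f_0=0$, a single player with a uniform reference policy, and $b=10\sqrt\epsilon\le1/2$. Action $1$ produces $\xi\in\{-1,1\}$, with mean $b$ in the first instance and $-b$ in the second. Action $2$ produces $\xi=0$. The reward is $r_x(\xi)=x\xi/2$. An episode has $T=1$, constant observations, and loss $\mathbf1\{a_0=1\}$. Assumption~\ref{asp:reg} holds, and
\[
\Phi(x)=\big(1+e^{\mp bx/2}\big)^{-1}.
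\]
On $[-1,1]$ the derivative of $\Phi$ has absolute value in $(b/10,b/8]$, and $b/10=\sqrt\epsilon$. In the first instance the derivative is positive. Since $\alpha\le1$, the projection in $\Gc(x)$ is inactive for $x\ge0$, so every $\epsilon$-stationary point is negative. By symmetry, every such point in the second instance is positive.

An algorithm that succeeds with probability $3/4$ on both instances therefore has output laws at total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$. Episodes carry no information about the instance, and each simulator call contributes at most $b\log\frac{1+b}{1-b}\le4b^2$. So the expected number of calls in the first instance is at least $1/(8b^2)=1/(800\epsilon)$. Finally, if $\epsilon\le\eta^2/25$ then $\|Q_z\|_\infty\le b/2\le\eta$ for all $z\in\Xc$. The oracle that always returns $\hat Q=0$ is then valid for both instances and carries no information.
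\end{proof}

\end{document}
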